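# Distribution-free error bounds for the blocking formula of a quantum network hub under dependent traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

An Entanglement Generation Switch (EGS) lends a pool of resources to quantum nodes and blocks a request when the pool is exhausted. Gauthier, Vasantam and Vardoyan proved that, for Poisson requests and independent sessions, its blocking probabilities depend on session lengths only through their means. For strict resource reservation, we extend this insensitivity theorem to traffic that satisfies neither assumption exactly. We assume only that the traffic lies between two nested Poisson streams of independent sessions, with total loads $\rho-g$ and $\rho$. Within these limits, arrivals and lengths may be arbitrarily dependent. The long-run occupancy law is then within $ge^{\rho}$ of the product form in total variation. If the deviations are driven by an independent, stationary and ergodic environment, the product form at the mean loads has error at most $3(ge^{\rho})^2$. Both bounds yield bounds on blocking probabilities, and neither uses anything about the distributions beyond their means. As a consequence, a half-slot correction makes the formula accurate to second order for a slotted hub. Finally, we show that the factor $e^{\rho}$ in the first bound cannot be replaced by $e^{o(\rho)}$, even with two-node flows and one qubit per node.

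## 1 Introduction

Distributed quantum applications consume entanglement, and the hardware that produces it must be shared. An EGS is a memoryless hub which connects nodes to resources such as Bell state analyzers. In the on-demand scheme of Gauthier, Vasantam and Vardoyan [1], a request either receives a resource at once or is blocked. Their main theorem states that the blocking probability of each flow depends only on the mean loads. An operator can therefore dimension the hub without knowing how attempt and calibration times are distributed.

The theorem assumes that requests are Poisson and that sessions are independent. A physical hub departs from both assumptions. Drift in the success probability correlates the lengths of different sessions. Applications adapt their request rates. Decisions are taken on a clock, a case which [1] examines by simulation. Exact insensitivity can fail under such departures. We ask how large the error can be when, as before, only means are known.

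Our contributions concern strict resource reservation, with either single or multiple EPR pair generation. Below, $\rho$ is the total load of a Poisson stream that bounds the traffic from above, and $g$ is the difference in load between this stream and one that bounds the traffic from below.

- We prove that the occupancy law is within $ge^{\rho}$ of the product form under arbitrary dependence (Theorem 1). The insensitivity theorem of [1] is the case $g=0$. We also bound the relative error, which matters when blocking is rare.
- We improve the bound to $3(ge^{\rho})^2$ when the deviations come from an independent, stationary and ergodic environment (Theorem 2). This covers modulated request rates, external drift and slotted time.
- We construct hubs in which a state-dependent change of relative size $e^{-\Omega(\rho)}$ in one request rate changes a blocking probability by a constant factor (Theorem 3). The best constant in Theorem 1 is therefore $e^{\Theta(\rho)}$.

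Section 2 reviews earlier work. Sections 3 and 4 describe the system and the model. Section 5 contains the analysis, Section 6 evaluates the bounds, and Section 7 concludes. Theorem 3 is proved in Appendix A.

## 2 Background

Sevastyanov [2] proved that the Erlang loss formula is insensitive to the holding time distribution. Burman, Lehoczky and Lim [3] extended this to loss networks; see Kelly [4] for a survey, and Zachary [5] for a proof that covers all distributions with finite mean. Exact insensitivity survives some structured forms of dependence. Calls may be grouped into independent Poisson sessions [6], successive holding times at one server may form a stationary sequence [7], and the stages of one session may be dependent [8]. These results do not cover a general influence shared by concurrent sessions, or general feedback from the state.

Insensitivity is known to fail for time-varying Poisson arrivals [9] and for Markovian arrival processes [10]. There are approximations for the former [11] and exact formulas for Markov-modulated exponential models [12]. The continuity and stability theorems of Whitt [13] and Borovkov [14] show that small changes to a given input have a small effect. For a single pool of servers, one can also compare systems by monotonicity [15], but qubit limits destroy the order that such comparisons use. We know of no earlier error bound for loss networks that allows arbitrary dependence and is uniform over all holding time distributions with given means.

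Our upper bounds use the *clan of ancestors* of Ferrari, Fernández and Garcia [16], which traces backwards the arrivals that can affect the present state. Schuhmacher and Stucki [17] compare Gibbs point processes in total variation by coupling birth-and-death processes. Both works use exponential lifetimes. Our starting point is that the clan of a hub is a single chain, and that its length has the same geometric law for all session length distributions with a given load. Our lower bound uses standard two-time-scale averaging [18] to connect a series of resonant stages.

On the quantum side, a recent slotted model of the EGS appears in [19]. That work concerns the trade-off between rate and fidelity.

## 3 System Description

The hub has $C\ge1$ resources, and node $k$ has $c_k\ge1$ communication qubits. A *flow* is a set of nodes together with a session type. A session occupies one resource and one qubit at each node of its flow. It consists of entanglement generation attempts and calibration periods.

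Under *strict reservation*, a session keeps its resource and qubits until it ends. It may end at its first success or after its last attempt. In either case, only its total length affects other sessions. As in [1], a request for which some node has no free qubit is dropped before it reaches the hub, and it is not counted in the blocking probability.

## 4 Model and Assumptions

Let $\mathcal F$ be the finite set of flows, and let $q_f$ count the sessions of flow $f$ in service. The admissible states are

$$\mathcal S=\Big\{q\in\mathbb Z_+^{\mathcal F}:\ \sum_f q_f\le C,\quad \sum_{f\ni k}q_f\le c_k\ \text{ for all }k\Big\}.$$

Let $\mathcal Q_f\subseteq\mathcal S$ consist of the states in which every node of $f$ has a free qubit. Let $\mathcal B_f\subseteq \mathcal Q_f$ consist of those in which all $C$ resources are busy. For a load vector $r$, define

$$w_r(q)=\prod_f\frac{r_f^{q_f}}{q_f!},\qquad \pi_r(q)=\frac{w_r(q)}{\sum_{q'\in\mathcal S}w_r(q')},\qquad \bar\pi_f(r)=\frac{\pi_r(\mathcal B_f)}{\pi_r(\mathcal Q_f)}.$$

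The quantity $\bar\pi_f(r)$ is the blocking formula of [1].

**Definition 1 (Candidates).** The *candidates* of flow $f$ arrive as a Poisson process on $\mathbb R$ of rate $\nu_f>0$ and carry i.i.d. marks. Different flows are independent. Candidate $i$ arrives at time $a_i$. Its mark determines two lengths $0\le L_i^-\le L_i^+$ with finite means, and whether the candidate is *optional*. Optional candidates have $L_i^-=0$. A candidate of flow $f$ is optional with probability $\eta_f<1$.

Writing $\mathrm E_f$ for expectation over a candidate of flow $f$, we set

$$\rho_f^\pm=\nu_f\,\mathrm E_f[L^\pm],\qquad \rho=\sum_f\rho_f^+,\qquad g=\sum_f(\rho_f^+-\rho_f^-),\qquad \varepsilon=ge^{\rho}.$$

**Definition 2 (Traffic rule).** A *traffic rule* withdraws some of the optional candidates and gives every candidate a length $D_i\in[L_i^-,L_i^+]$, with $D_i=0$ for those withdrawn. The candidates that remain are the *requests*. These choices are arbitrary random variables. They may depend on each other, on the state of the hub, and even on future arrivals.

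**Definition 3 (Exogenous rule).** Let $\Xi$ be a stationary ergodic process that is independent of the candidates, and let $\theta_t\Xi$ be its whole path as seen from time $t$. A rule is *exogenous* if the choices for candidate $i$ are a fixed function of its flow, its mark and $\theta_{a_i}\Xi$. Its mean loads are $\bar r_f=\nu_f\mathrm E_f[D]$, where the mean is over both the mark and the environment.

The hub starts empty at time $0$. Its state $q(t)$ counts the admitted requests with $a_i<t<a_i+D_i$. A request $i$ of flow $f$ is admitted when $q(a_i)+e_f\in\mathcal S$, where $e_f$ is the unit vector of $f$.

Let $\mu_T$ be the time-average law of $q$ on $[0,T]$. Let $\mu_{f,T}$ be the empirical law of the states seen by requests of flow $f$ during $[0,T]$. The observed blocking probability is

$$B_f(T)=\mu_{f,T}(\mathcal B_f)/\mu_{f,T}(\mathcal Q_f),$$

with $0/0=0$. Write $\|\mu-\mu'\|=\max_A|\mu(A)-\mu'(A)|$. The function $\mathbf 1_{\mathcal B_f}-B_f(T)\mathbf 1_{\mathcal Q_f}$ has mean zero under $\mu_{f,T}$, and its values lie in an interval of length one. Taking its mean under $\pi_r$ gives

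$$|B_f(T)-\bar\pi_f(r)|\le\frac{\|\mu_{f,T}-\pi_r\|}{\pi_r(\mathcal Q_f)}.\tag{1}$$

We use three standard facts.

**(F1) Exact insensitivity [3, 4, 5].** If each $D_i$ is a function of the flow and mark of $i$ alone, then $\mu_T\to\pi_r$ almost surely, where $r_f=\nu_f\mathrm E_f[D]$.

**(F2) Mecke's formula [20, Chapter 4].** The expectation of a nonnegative sum over $n$-tuples of distinct points of a Poisson process is obtained by inserting $n$ points into the process and integrating them against the intensity measure.

**(F3) Long-run averages.** Let $Y(t)\ge0$ be a fixed integrable function of $\theta_t\Xi$ and of the candidates arriving strictly before $t$, viewed from $t$. Its time average converges almost surely to $\mathrm E[Y(0)]$. So does its average over the arrival times of the candidates of a flow, or of the non-optional ones. Under an exogenous rule, its average over the requests of $f$ converges to $\mathrm E[\phi_fY(0)]/\mathrm E[\phi_f]$. Here $\phi_f=\phi_f(\Xi)\in[1-\eta_f,1]$ is the probability, given $\Xi$, that a candidate at time $0$ is kept.

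Fact (F3) follows from the ergodic theorem and (F2). The candidates and the environment are jointly ergodic because a Poisson process is mixing.

## 5 Analysis

We first identify the candidates that determine the state at a given time. We then derive the error bounds, apply them to three departures from the model of [1], and state the lower bound.

### 5.1 The Ancestors of an Instant

Candidate $i$ *covers* time $t$ if $a_i<t<a_i+L_i^+$. It is *uncertain at* $t$ if, in addition, $t\ge a_i+L_i^-$. For fixed $t$, the number of covering candidates is Poisson with mean $\rho$, and the number of uncertain ones is Poisson with mean $g$.

Put $x_0=t$, and let $x_{j+1}$ be the arrival time of the latest candidate that covers $x_j$. Stop at the first index $R=R(t)$ for which no candidate covers $x_R$. The candidates arriving at $x_1,\dots,x_R$ are the *ancestors* of $t$. Let $X(t)=\{x_0,\dots,x_R\}$, and let $J(t)$ be the number of candidates that are uncertain at some point of $X(t)$.

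**Lemma 1.**

1. *Every candidate that covers a point of $X(t)$ is an ancestor of $t$.*
2. $\mathrm P(R\ge j)=(1-e^{-\rho})^j$, *and hence* $\mathrm E[R+1]=e^\rho$.
3. $\mathrm P(J(t)\ge1)\le\varepsilon$ *and* $\mathrm P(J(t)\ge2)\le3\varepsilon^2$.

*Proof.* Suppose that a candidate arriving at $a$ covers $x_j$. Let $l\ge j$ be the largest index with $x_l>a$. The candidate also covers $x_l$, so $x_{l+1}$ exists and $x_{l+1}\ge a$. The choice of $l$ forces $x_{l+1}=a$. This proves the first claim.

Now read time backwards, and put $p=1-e^{-\rho}$. Each $x_j$ is a stopping time. On $\{R\ge j\}$, the candidates before $x_j$ therefore form a Poisson process with the original intensity, independently of the later ones. With probability $p$, one of them covers $x_j$. This proves the second claim. The expected number of them that are uncertain at $x_j$ is $g$, so

$$\mathrm P(J\ge1)\le\mathrm E[J]\le g\sum_{j\ge0}p^j=\varepsilon.\tag{2}$$

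On $\{J\ge1\}$, let $S$ be the smallest index such that the ancestor arriving at $x_S$ is counted by $J$. This ancestor is uncertain at one of $x_0,\dots,x_{S-1}$, so $x_S$ is also a backward stopping time. Every other candidate counted by $J$ arrives before $x_S$.

Condition on the candidates in $[x_S,t)$. The expected number of earlier candidates that are uncertain at one of $x_0,\dots,x_{S-1}$ is at most $gS$. By (2), the expected number that are uncertain at a point of $X(x_S)$ is at most $\varepsilon$. Hence

$$\mathrm P(J\ge2)\le g\,\mathrm E[S;J\ge1]+\varepsilon^2.\tag{3}$$

Let $R^{(i)}(x)$ be the number of ancestors of $x$ once candidate $i$ is deleted. Suppose that $i$ is the ancestor at $x_S$ and is uncertain at $x_j$. Deleting $i$ does not change $x_{j+1},\dots,x_{S-1}$, so $S\le j+1+R^{(i)}(x_j)$. Sum this bound over all $j\le R$ and all candidates $i$ uncertain at $x_j$. Applying (F2) to the process before $x_j$ gives

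$$\mathrm E[S;J\ge1]\le\sum_{j\ge0}p^j\,g\,(j+e^\rho)=(1+p)\,ge^{2\rho}\le2ge^{2\rho}.$$

Substitution in (3) completes the proof. ∎

Let $q^*(t)$ be the state at time $t$ of an initially empty hub to which only the ancestors of $t$ are offered.

**Lemma 2.** *Almost surely, $q(t)=q^*(t)$ for all sufficiently large $t$. Given the candidates, $q^*(t)$ depends on the traffic rule only through the lengths of the $J(t)$ uncertain ancestors.*

*Proof.* A fixed time is uncovered with probability $e^{-\rho}$, so by ergodicity some $t_0>0$ is uncovered. For $t>t_0$, no ancestor of $t$ arrives before $t_0$. By Lemma 1, only ancestors can be in service at the points of $X(t)$. Induction along $x_R,x_{R-1},\dots,x_0$ shows that the two hubs agree at these points.

The computation of $q^*(t)$ uses $D_i$ only to decide whether $a_i<x_j<a_i+D_i$, for the various $j$. Unless $i$ is uncertain at $x_j$, the answer is the same for every $D_i\in[L_i^-,L_i^+]$. A withdrawn candidate has the same effect as a request of length zero. ∎

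### 5.2 Arbitrary Dependence

**Theorem 1.** *Consider strict reservation under any traffic rule. Let $r$ be any load vector with $\rho_f^-\le r_f\le\rho_f^+$ for all $f$. Then, almost surely and for every flow $f$,*

$$\limsup_{T\to\infty}\|\mu_T-\pi_r\|\le\varepsilon,\qquad \limsup_{T\to\infty}|B_f(T)-\bar\pi_f(r)|\le\frac{\varepsilon+\eta_f}{\pi_r(\mathcal Q_f)}.$$

*Proof.* Run a reference hub on the same candidates. It withdraws none of them and uses the lengths $L_i^-+u_f(L_i^+-L_i^-)$, where $u_f\in[0,1]$ is chosen to give flow $f$ the load $r_f$. By (F1), (F3) and Lemma 2, its time-average law converges to $\pi_r$. So does the law of its states as seen by the candidates of each flow.

By Lemma 2, the two hubs agree at every large $t$ with $J(t)=0$. By (F3) and Lemma 1, the long-run fraction of time with $J(t)\ge1$ is at most $\varepsilon$. This proves the first bound.

The same argument applies to the states seen by all candidates of flow $f$. Removing the withdrawn candidates changes this empirical law by at most the fraction removed, which is at most $\eta_f$ in the limit. The second bound now follows from (1). ∎

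**Remark 1.** With $L^-=L^+$ and no optional candidates, Theorem 1 reduces to the insensitivity theorem of [1], which enters our proof through (F1). In general, the error bound is itself insensitive. It requires no variance, density or mixing condition, and $\varepsilon$ does not involve the numbers of nodes, qubits or resources.

An additive bound says little about a very small blocking probability. The next result controls the relative error.

**Proposition 1.** *Suppose that $\rho_f^+\le(1+\delta)\rho_f^-$ for all $f$, and that*

$$\xi:=e^\rho\big[(1+\delta)^C-1+(C+1)\varepsilon\big]<1.$$

*Put $r=(\rho_f^-)_f$ and $\kappa_f=\frac{1+\xi}{(1-\xi)(1-\eta_f)}$. Under any traffic rule, almost surely, every limit point of $B_f(T)$ lies between $\bar\pi_f(r)/\kappa_f$ and $\kappa_f\bar\pi_f(r)$.*

*Proof.* Fix $q\in\mathcal S$, and let $n=\sum_fq_f\le C$. Let $N^+(t)$ count the sets of candidates that contain $q_f$ members of each flow $f$, all covering $t$. Let $N^-(t)$ count those sets in which no member is uncertain at $t$. By (F2),

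$$\mathrm E[N^-(0)]=w_r(q),\qquad \mathrm E[N^+(0)]\le(1+\delta)^Cw_r(q).$$

Compare the hub with the reference hub that uses the lengths $L_i^-$. If exactly one of the two is in state $q$ at a large time $t$, then $N^+(t)\ge1$ and $J(t)\ge1$. In that case

$$Y(t):=N^+(t)-N^-(t)+N^-(t)\mathbf 1\{J(t)\ge1\}\ge1.$$

To bound the mean of the last term by (F2), insert $n$ candidates at times $s_1,\dots,s_n<0$, each covering $0$ without being uncertain there. They are uncertain at no time $t\le0$. By Lemma 1, the new set $X(0)$ lies in the union of the original sets $X(0),X(s_1),\dots,X(s_n)$. The new $J(0)$ is therefore positive with probability at most $(n+1)\varepsilon$. Since $w_r(q)\le e^\rho\pi_r(q)$, we obtain $\mathrm E[Y(0)]\le\xi\pi_r(q)$.

Apply (F3) to all candidates of flow $f$, and again to the non-optional ones. Up to $o(T)$, the number of requests of $f$ that see $q$ lies between $(1-\eta_f)(1-\xi)\pi_r(q)\nu_fT$ and $(1+\xi)\pi_r(q)\nu_fT$. Summing over $\mathcal B_f$ and over $\mathcal Q_f$ proves the claim. ∎

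### 5.3 Dependence Through an External Environment

An environment can correlate the lengths of all sessions over arbitrarily long periods. Even so, it has no first-order effect beyond changing the mean loads.

**Theorem 2.** *Consider strict reservation under an exogenous rule with mean loads $\bar r$. Then, almost surely and for every flow $f$,*

$$\limsup_{T\to\infty}\|\mu_T-\pi_{\bar r}\|\le3\varepsilon^2,\qquad \limsup_{T\to\infty}|B_f(T)-\bar\pi_f(\bar r)|\le\frac{3\varepsilon^2+\eta_f\varepsilon}{\pi_{\bar r}(\mathcal Q_f)}.$$

*Proof.* By Lemma 2 and (F3), $\mu_T$ converges to the law $\mu$ of $q^*(0)$. Form a reference hub by adding to the mark of each candidate an independent copy $\Xi_i$ of the environment, and using $\Xi_i$ in place of $\theta_{a_i}\Xi$. By (F1), its state $\tilde q^*(0)$ has law $\pi_{\bar r}$.

Condition on the arrival times, flows and original marks of the candidates. This fixes the ancestors of $0$ and the value of $J(0)$. If $J(0)=0$, then $q^*(0)=\tilde q^*(0)$. If $J(0)=1$, the two states are the same function of the length of one candidate $i$, by Lemma 2. That length has the same conditional law in both hubs, because $\Xi$ is stationary and independent of the candidates. The conditional laws of the two states can therefore differ only when $J(0)\ge2$, and

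$$\|\mu-\pi_{\bar r}\|\le\mathrm P(J(0)\ge2)\le3\varepsilon^2.$$

For $A\subseteq\mathcal S$, put $H=\mathrm P(q^*(0)\in A\mid\Xi)$. On $\{J(0)=0\}$ the state does not depend on $\Xi$, so $H$ takes values in an interval of length $\varepsilon$. By (F3), $\mu_{f,T}(A)$ converges to $\mathrm E[\phi_fH]/\mathrm E[\phi_f]$. The density $\phi_f/\mathrm E[\phi_f]$ is at least $1-\eta_f$, so it changes the law of $\Xi$ by at most $\eta_f$ in total variation. The limit thus differs from $\mathrm E[H]=\mu(A)$ by at most $\eta_f\varepsilon$. Now apply (1). ∎

### 5.4 Three Departures from the Ideal Hub

**Non-Poisson requests.** Let session lengths be independent, and identically distributed within each flow. Let the nominal request rates be $\lambda_f$, with total nominal load $\rho_0$. Suppose that requests are generated by thinning, at random rates $\lambda_f(t)\in[(1-\delta)\lambda_f,(1+\delta)\lambda_f]$, where $\delta<1$.

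**Corollary 1.** *Theorem 1 holds at the nominal loads with $\varepsilon=2\delta\rho_0e^{(1+\delta)\rho_0}$ and $\eta_f\le2\delta$. If the rates form a stationary ergodic process that is independent of the candidates, then Theorem 2 holds with the same values.*

*Proof.* Give flow $f$ candidates of rate $(1+\delta)\lambda_f$, each marked with a session length $L^+$ and an independent uniform variable $U$. Keep a candidate at time $t$ if $(1+\delta)\lambda_fU\le\lambda_f(t)$. Call it optional if $U>(1-\delta)/(1+\delta)$, and otherwise set $L^-=L^+$. Then $\rho=(1+\delta)\rho_0$ and $g=2\delta\rho_0$. ∎

**Drifting success probability.** Let requests be Poisson, and let a session end at its first success or after $M$ attempts. Its period lengths may have any joint law with finite means, and they are i.i.d. across the sessions of a flow. Attempt $j$ succeeds if an independent uniform variable $U_j$ is at most the current success probability. That probability may vary in any way within $[p^-,p^+]$, where $p^-<1$.

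**Corollary 2.** *Theorem 1 holds with $\eta_f=0$ and $g\le\rho M(p^+-p^-)/(1-p^-)$, where $\rho$ is the total load at success probability $p^-$. If the success probabilities form a stationary ergodic process that is independent of the candidates, then Theorem 2 holds as well.*

*Proof.* Let $L^+$ and $L^-$ be the lengths obtained by using $p^-$ and $p^+$ throughout, respectively. At a constant probability $p$, the mean length is $\sum_{j<M}\tau_j(1-p)^j$. Here $\tau_j$ is the mean duration of attempt $j+1$ together with any calibration just before it. Bernoulli's inequality gives $(1-p^+)^j\ge(1-p^-)^j\big[1-j(p^+-p^-)/(1-p^-)\big]$, which proves the bound on $g$. ∎

**Slotted time.** Let requests be Poisson with rates $\nu_f$ and total rate $\nu$. The hub acts only at multiples of a slot length $\Delta$. At each such time it first releases finished sessions, and then decides the requests of the past slot in order of arrival. Session lengths are independent positive multiples of $\Delta$, identically distributed with mean $m_f$ within flow $f$.

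**Corollary 3.** *Put $\rho=\sum_f\nu_fm_f$ and $\bar r_f=\nu_f(m_f-\Delta/2)$. The long-run blocking probability of flow $f$ in the slotted hub differs from $\bar\pi_f(\bar r)$ by at most*

$$3(\nu\Delta)^2e^{2\rho}/\pi_{\bar r}(\mathcal Q_f).$$

*Proof.* Consider an admitted request of length $L$ that arrives at time $a$, a time $V$ before the next slot boundary. It is seen by exactly the requests that arrive between $a$ and $a+V+L-\Delta$. The slotted hub therefore makes the same decisions as a continuous-time hub with lengths $D=L-\Delta+V$.

The offset of the slot grid does not affect long-run averages, so take it to be uniform. The grid is then a stationary ergodic environment, and $\mathrm E[V]=\Delta/2$. Apply Theorem 2 with $L^-=L-\Delta$, $L^+=L$, $g=\nu\Delta$ and $\eta_f=0$. ∎

**Remark 2.** The second order in Theorem 2 and Corollary 3 cannot be improved. Take one flow with mean length $m$, one resource and two qubits per node, and put $x=\nu\Delta$. The mean time between admissions is $m+\Delta/(e^x-1)$. The fraction of requests admitted is therefore

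$$\frac1{\nu m+x/(e^x-1)}=\frac1{1+\bar r+x^2/12+O(x^4)},$$

whereas the formula gives $1/(1+\bar r)$.

### 5.5 The Exponential Factor Is Necessary

One might expect the factor $e^\rho$ to be a weakness of the proof. The next theorem shows that exponential growth does occur. Its hubs lie within the model of [1], except that one request rate depends on the state.

**Theorem 3.** *There are absolute constants $A$ and $\delta_0>0$ with the following property. For every odd $k\ge1$ and every $0<\delta\le\delta_04^{-k}$, there is a hub under strict reservation such that:*

- *it has $3k+5$ nodes with one qubit each, two-node flows, and independent Coxian session lengths;*
- *its nominal load vector $r$ has total at most $Ak$;*
- *all flows but one are Poisson at their nominal rates;*
- *the remaining flow has nominal load at most $A$, and its rate is multiplied by a factor in $[1-\delta,1+\delta]$ that depends only on the current phases of the sessions in service.*

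*Almost surely, this hub satisfies $\lim_T\|\mu_T-\pi_r\|\ge4^k\delta/18$. Moreover, some Poisson flow $f$ with $\pi_r(\mathcal Q_f)\ge1/2$ satisfies*

$$\lim_{T\to\infty}B_f(T)\ \ge\ \Big(1+\frac{4^k\delta}{9}\Big)\bar\pi_f(r)\ \ge\ \bar\pi_f(r)+\frac{2^{k/2}\delta}{26}.$$

Thinning the one perturbed flow as in Corollary 1 gives $g\le2A\delta$ and $\rho\le2Ak$, with $\eta_f=0$ for the flow $f$ above. Hence $e^\rho$ cannot be replaced by $e^{o(\rho)}$ in either bound of Theorem 1. At $\delta=\delta_04^{-k}$, an exponentially small perturbation changes the occupancy law by a constant amount and a blocking probability by a constant factor.

The construction is a series of $k$ amplifiers. In each one, two flows with nearly constant session lengths behave like clocks. A small, well-timed change in the request rate of one of them causes a much larger relative change in how often both are idle. Through the qubit limits, this changes the effective request rate of the next, slower stage. The proof is in Appendix A.

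## 6 Numerical Evaluation

We evaluate the bounds for the slotted hub on the time scales used in [1]: a slot of $115.072\ \mu\mathrm s$ and a mean session length of $125$ ms. The validation experiment there has total loads between about $0.3$ and $3.5$. The table gives our total variation bounds for the state seen by a request, rounded up. They hold for any numbers of nodes, qubits and resources.

| Total load $\rho$ | First-order bound $\varepsilon$ | Second-order bound $3\varepsilon^2$ |
|---|---|---|
| 0.3 | $3.8\times10^{-4}$ | $4.2\times10^{-7}$ |
| 1 | $2.6\times10^{-3}$ | $1.9\times10^{-5}$ |
| 2 | $1.4\times10^{-2}$ | $5.6\times10^{-4}$ |
| 3.5 | $1.1\times10^{-1}$ | $3.5\times10^{-2}$ |

Consider the homogeneous hub of [1] with one resource and eight single-qubit nodes. Of its 28 flows, 15 share no node with a given flow, so $\pi_{\bar r}(\mathcal Q_f)\ge15/28$. The error in the blocking probability is thus less than twice the tabulated value. At this slot length, the second-order bound stops being informative near $\rho=5$.

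These figures apply to the slotted model of Section 5.4. The simulator of [1] discretizes arrivals slightly differently, by rounding inter-arrival times.

## 7 Conclusion and Future Work

Under strict reservation, the blocking formula of an EGS remains approximately valid for dependent and non-Poisson traffic, with an error controlled by mean loads alone. The error is at most of first order in the load gap under arbitrary dependence, and at most of second order under an external environment. In the first case, the worst-case constant is exponential in the load.

Three questions remain open. First, our proofs do not cover resource relinquishment, where a session faces several admission decisions. Second, Theorem 3 uses feedback from the state, and we do not know whether Theorem 2 needs an exponential constant. Third, the number of resources in Theorem 3 grows with the load, so a bound that is polynomial in $\rho$ may hold for fixed $C$.

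## Appendix A Proof of Theorem 3

All session lengths below are sums of exponential phases, so each hub is a finite Markov chain. To *speed up* a set of flows by $\Lambda$ is to multiply all their request and phase rates by $\Lambda$. This leaves their loads unchanged.

### A.1 Separation of Time Scales

The following lemma is standard [18]. We include its short proof.

**Lemma 3.** *Consider a finite Markov chain on pairs $(x,y)$ with $x\in\mathcal X_y$. Suppose that the transitions which preserve $y$ have generator $\Lambda G_y$, where $G_y$ is irreducible on $\mathcal X_y$ with stationary law $\alpha_y$. Suppose that the other rates do not depend on $\Lambda$. Average the rate of each change $y\to y'$ over $\alpha_y$, and assume that the resulting chain is irreducible with stationary law $\bar\alpha$. Then, as $\Lambda\to\infty$, the stationary law converges to $\bar\alpha(y)\alpha_y(x)$.*

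*Proof.* Take any limit point of the stationary laws. Dividing the balance equations by $\Lambda$ shows that it has the form $b(y)\alpha_y(x)$. Summing the balance equations over $x$ removes all terms containing $\Lambda$. In the limit, the summed equations say that $b$ is stationary for the averaged chain. Hence $b=\bar\alpha$. ∎

### A.2 A Resonant Pair of Flows

Put $d=15/16$ and $\lambda=2\pi/\sin(\pi/8)$. For an integer $n\ge2$, put $N=n^2$ and $\gamma=N/d$. Given $s:\mathbb Z_N\to[-1,1]$ and $|t|<1$, consider the chain on pairs $(\ell,y)\in\{0,\dots,N\}\times\mathbb Z_N$ with the following transitions:

- $y$ increases by one at rate $N$;
- $\ell$ moves from $0$ to $1$ at rate $\lambda(1+ts(y))$;
- $\ell$ moves along $1\to2\to\dots\to N\to0$, each step at rate $\gamma$.

Let $p_t$ be its stationary law, and let $P(t)=p_t(0,0)$. At $t=0$ the coordinates are independent, and $p_0(0,y)=1/(N(1+\lambda d))$ for every $y$. Define

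$$\beta(t)=n(1+\lambda d)P(t),\qquad W(t)=\frac{\beta(t)+n^{-2}}{1+\beta(t)}.\tag{4}$$

Then $\beta(0)=W(0)=1/n$.

**Lemma 4.** *There are $n$, $s$ and $\delta_0\in(0,1/4)$ such that $nW(h)>1+4h$ and $nW(-h)<1-4h$ for all $0<h\le\delta_0$.*

*Proof.* Let $\zeta=e^{2\pi\mathrm i/N}$ and $z=N(1-\zeta^{-1})$. Take $s(y)=\operatorname{Re}(\chi\zeta^y)$, where $|\chi|=1$.

The chain is irreducible, so $p_t$ is smooth in $t$. Its derivative at $0$ is the unique solution of the differentiated balance equations that has total mass zero. The function $P(0)\operatorname{Re}(\chi v_\ell\zeta^y)$ has total mass zero, and it solves these equations provided that

$$zv_0=\gamma v_N-\lambda(1+v_0),\qquad (z+\gamma)v_1=\lambda(1+v_0),\qquad (z+\gamma)v_\ell=\gamma v_{\ell-1}\quad(2\le\ell\le N).$$

Put $\psi=(1+z/\gamma)^{-N}$. The last two relations give $\gamma v_N=\psi\lambda(1+v_0)$. The system is therefore solved by

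$$v_0=-\frac{\lambda(1-\psi)}{z+\lambda(1-\psi)},$$

whenever the denominator is nonzero.

As $n\to\infty$, we have $z\to2\pi\mathrm i$ and $\psi\to e^{-2\pi\mathrm id}=e^{\mathrm i\pi/8}$. By the choice of $\lambda$, the denominator tends to $\lambda(1-\cos(\pi/8))\neq0$. Thus

$$|v_0|\to\frac{|1-e^{\mathrm i\pi/8}|}{1-\cos(\pi/8)}=\frac1{\sin(\pi/16)}>5.$$

Choose $\chi$ so that $\chi v_0=|v_0|$. Then $P'(0)/P(0)=|v_0|$, and (4) gives

$$\frac{W'(0)}{W(0)}=\Big(\frac n{n+1}-\frac1{n+1}\Big)|v_0|.$$

Fix $n$ so large that this exceeds $4$, and then take $\delta_0$ small enough. ∎

From now on, $n$, $s$ and $\delta_0$ are fixed.

### A.3 One Stage of Amplification

A *controlled path* is a hub whose flows are the consecutive edges of a path, with one qubit per node and no resource limit. A *control* is a function from its Markov state space to $[1-\delta,1+\delta]$, which multiplies the request rate of the first flow. The path has *range* $h$ if, for every $|t|\le h$, some control makes the last node free with stationary probability $(1+t)/n$.

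The controls form a convex set, and the stationary law is continuous in the control. The attainable probabilities therefore form an interval. To establish range $h$, it is enough to attain one value at least $(1+h)/n$ and one value at most $(1-h)/n$.

**Lemma 5.** *Suppose that a controlled path has range $h$, where $0<h\le\delta_0$. Then, after suitable speed-ups, it can be extended to a controlled path of range $4h$ by three consecutive flows $\mathsf a,\mathsf b,\mathsf c$ with loads $n\lambda d$, $n(1+\lambda d)$ and $n^2-1$.*

*Proof.* We construct one control for each $t\in\{h,-h\}$.

First add $\mathsf a$ and $\mathsf c$, leaving out the edge $\mathsf b$ between them. Flow $\mathsf a$ has request rate $n\lambda$, and its sessions have $N$ phases of rate $\gamma$. Flow $\mathsf c$ has request rate $N$, and its sessions have $N-1$ phases of rate $N$. Let $\ell$ and $y$ be their current phases, with $0$ meaning idle. Since $\mathsf c$ shares no node with another flow, it is idle with probability $n^{-2}$.

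When $\ell=0$, apply a control of the old path that makes its last node free with probability $(1+ts(y))/n$. When $\ell\ne0$, use the constant control $1$. Speed up the old path by $\Lambda$. Lemma 3 applies with slow variable $(\ell,y)$. A session of $\mathsf a$ can start only when the old last node is free, so the averaged chain is the one in Section A.2.

The probability $P_\Lambda(t)$ that $\mathsf a$ and $\mathsf c$ are both idle thus tends to $P(t)$. Fix $\Lambda$ so large that both strict inequalities of Lemma 4 remain true at $h$ when $P_\Lambda$ replaces $P$ in (4).

Now insert $\mathsf b$, with request rate $n(1+\lambda d)$ and exponential lengths of mean one. Keep the control just defined while $\mathsf b$ is idle, and use the control $1$ while it is busy. Speed up all other flows by $\Lambda'$, and apply Lemma 3 with the state of $\mathsf b$ as the slow variable.

In the limit, $\mathsf b$ starts at rate $\beta=n(1+\lambda d)P_\Lambda(t)$, so it is busy with probability $\beta/(1+\beta)$. Flow $\mathsf c$ is always idle when $\mathsf b$ is busy, and it is idle with probability $n^{-2}$ otherwise. The new last node is therefore free with limiting probability $(\beta+n^{-2})/(1+\beta)$. For large $\Lambda'$, the two controls attain values above $(1+4h)/n$ and below $(1-4h)/n$. ∎

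### A.4 Assembling the Hub

Start with one flow of load $n-1$ and exponential lengths. The constant controls $1\pm\delta$ make its last node free with probability $1/(n(1\pm x))$, where $x=\delta(n-1)/n\in[\delta/2,1/4]$. This path has range $\delta/3$. Applying Lemma 5 $k$ times gives a path of range

$$h=4^k\delta/3\le\delta_0/3.$$

Append one more flow $\mathsf z$, with request rate $n$ and exponential lengths of mean one. The path now has $3k+2$ flows, which is an odd number. At most $C:=3(k+1)/2$ sessions can be in service together. This maximum is attained only in the state $E$ in which all odd-numbered flows are busy.

**The nominal law.** Number the flows along the path, and let $\pi^0$ be their product-form law at the nominal loads $r_1,\dots,r_{3k+2}$. The normalizing constants of the initial segments satisfy

$$Z_j=Z_{j-1}+r_jZ_{j-2},\qquad Z_{-1}=Z_0=1.$$

Put $\sigma_0=0$ and $\sigma_j=r_jZ_{j-2}/Z_{j-1}$, so that $\sigma_j=r_j/(1+\sigma_{j-1})$. The first flow has $\sigma_1=n-1$. In each stage, the three values are $\lambda d$, $n$ and $n-1$. The value for $\mathsf z$ is $1$. All these values are at least one, and therefore

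$$\pi^0(\mathsf z\text{ busy})=\frac12,\qquad \pi^0(E)=\prod_{j\text{ odd}}\frac{r_jZ_{j-2}}{Z_j}=\prod_{j\text{ odd}}\frac{\sigma_j}{1+\sigma_j}\ge2^{-C}.\tag{5}$$

**The controlled law.** While $\mathsf z$ is idle, apply a control that makes the node it shares with the preceding path free with probability $(1+h)/n$. While $\mathsf z$ is busy, use the control $1$. Speed up all flows other than $\mathsf z$. By Lemma 3, the probability that $\mathsf z$ is busy tends to

$$\frac{1+h}{2+h}=\frac12\Big(1+\frac h{2+h}\Big)>\frac12\Big(1+\frac h3\Big).$$

Given that $\mathsf z$ is busy, the limiting law of the other flows is that of the uncontrolled path with the neighbour of $\mathsf z$ removed. By (F1), this is $\pi^0(\,\cdot\mid\mathsf z\text{ busy})$. For a large enough speed-up, the stationary law $\mu$ thus satisfies

$$\mu(\mathsf z\text{ busy})>\pi^0(\mathsf z\text{ busy})+\frac h6,\qquad \mu(E)>\Big(1+\frac h3\Big)\pi^0(E).\tag{6}$$

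**The blocked flow.** Give the hub $C$ resources. This does not constrain the path on its own. Add a Poisson flow $f$ on two new nodes, with rate $\nu_f\le1$ and exponential lengths of mean one. The control ignores this flow.

The set $\mathcal Q_f$ consists of the states in which $f$ is idle. The set $\mathcal B_f$ consists of the single such state in which the path is in $E$. Hence $\bar\pi_f(r)=\pi^0(E)$ for every $\nu_f$. Because Poisson arrivals see time averages, $B_f(T)$ converges to the stationary probability of $\mathcal B_f$ given $\mathcal Q_f$.

At $\nu_f=0$ the chain has a single closed class, so its stationary law is continuous at that point. For small $\nu_f>0$, we therefore have $\pi_r(\mathcal Q_f)\ge1/2$, and the strict inequalities (6) give

$$\lim_T\|\mu_T-\pi_r\|\ge\frac{4^k\delta}{18},\qquad \lim_TB_f(T)\ge\Big(1+\frac{4^k\delta}9\Big)\bar\pi_f(r).$$

By (5),

$$\frac{4^k\delta}{9}\,\bar\pi_f(r)\ge\frac{2^{k/2}\delta}{9\cdot2^{3/2}}\ge\frac{2^{k/2}\delta}{26}.$$

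The hub has $3k+5$ nodes and $3k+3$ flows. Each nominal load is bounded by an absolute constant, so the load bounds hold for a suitable $A$. This completes the proof of Theorem 3. ∎
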